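# The worst-case behavior of the self-scaling BFGS method

Claude

*Autonomous unpublished manuscript*

We determine the worst-case rate of convergence of the self-scaling BFGS method analyzed by Nocedal and Yuan (1993). Let the objective be convex, with Hessian bounded by $L$ and initial optimality gap $\Delta$, and let the method start from the identity matrix and use Wolfe line searches. We prove that, in the worst case over all dimensions, the smallest squared gradient norm after $k$ iterations is of exact order $L\Delta/\ln\ln k$. For the standard BFGS method the corresponding order is $L\Delta/k$. The lower bound holds with exact line searches. It comes from smooth strongly convex functions, with dimension and condition number polynomial in $m$, on which $2^m$ iterations are needed to halve the optimality gap. We also show that a polynomial iteration bound is recovered if the scaling factor is not allowed to exceed one.

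*Key words:* Self-scaling, BFGS method, quasi-Newton method, worst-case complexity.

## 1. Introduction

This paper concerns the number of iterations that the self-scaling BFGS method may need to solve

$$\min f(x), \tag{1.1}$$

where $f$ is a smooth convex function on $\mathbb R^n$. We write $f_k$ and $g_k$ for the value and the gradient of $f$ at $x_k$, and put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The iteration is

$$x_{k+1}=x_k-\alpha_kB_k^{-1}g_k, \tag{1.2}$$

with a stepsize $\alpha_k>0$ that obeys the Wolfe conditions

$$f_{k+1}\le f_k+\delta_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\delta_2g_k^Ts_k, \tag{1.3}$$

where $0<\delta_1<\frac12$ and $\delta_1<\delta_2<1$. The positive definite matrices $B_k$ are generated by

$$B_{k+1}=\phi_k\left[B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\right]+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{1.4}$$

The standard BFGS method has $\phi_k=1$. By the self-scaling BFGS method we mean the choice of Oren and Luenberger (1974),

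$$\phi_k=\frac{y_k^Ts_k}{s_k^TB_ks_k}. \tag{1.5}$$

Nocedal and Yuan (1993) proved that this method gives $\liminf\|g_k\|=0$ on smooth convex functions that are bounded below. For strongly convex functions whose Hessian is Lipschitz continuous at the solution, they obtained R-linear convergence, and superlinear convergence with suitable stepsizes. These conclusions parallel those of Powell (1976) for the BFGS method. The penalty for self-scaling that they found is a second function evaluation per iteration.

The theory of the BFGS method has since become quantitative; see Rodomanov (2024) and Jin, Jiang and Mokhtari (2024). For general smooth convex functions, Ding, Jin, Yang and Zhou (2026) proved that $O(\varepsilon^{-2})$ iterations give a gradient of norm at most $\varepsilon$, and that this order is sharp. We know of no corresponding result for (1.5). The question has practical interest, because self-scaled updates are now used to train physics-informed neural networks (Urbán, Stefanou and Pons, 2025), usually with a restricted factor of the kind studied by Al-Baali (1998).

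We show that, in the worst case over all dimensions, the method (1.2)–(1.5) with $B_1=I$ needs

$$\exp\big(\exp(\Theta(\varepsilon^{-2}))\big)$$

iterations. The upper bound, in Section 2, refines the argument of Nocedal and Yuan. The main work is the matching example of Sections 3–5. It uses exact line searches, and it also shows that no iteration bound for strongly convex functions can be polynomial in the dimension and the condition number. In Section 6 we prove that replacing $\phi_k$ by $\min\{1,\phi_k\}$ reduces the count to $O(n^2\varepsilon^{-2})$, plus a term that depends on $B_1$.

## 2. Global convergence analysis

The Hessian of $f$ is denoted by $G$, and $\|\cdot\|$ is the Euclidean norm. We work under the hypotheses of the global convergence theorem of Nocedal and Yuan.

**Assumptions 2.1.** (1) The function $f$ is convex and twice continuously differentiable, and $f_*=\inf f$ is finite. (2) $\|G(x)\|\le L$ whenever $f(x)\le f_1$.

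These assumptions imply (Powell, 1976) that

$$\|y_k\|^2\le L\,y_k^Ts_k. \tag{2.1}$$

We put $\Delta=f_1-f_*$ and $\delta=\delta_1(1-\delta_2)$. As long as the gradients are nonzero, we define

$$\omega_k=\frac{L(f_k-f_{k+1})}{\delta\|g_k\|^2},\qquad \Omega_k=\sum_{j=1}^k\omega_j\le\frac{L\Delta}{\delta\min_{j\le k}\|g_j\|^2}. \tag{2.2}$$

If $B$ is any positive multiple of $B_k$, then $Bs_k=-tg_k$ for some $t>0$. The two conditions (1.3) therefore give

$$\frac{s_k^TBs_k}{y_k^Ts_k}\le\frac{t}{1-\delta_2}=\frac{-g_k^Ts_k}{(1-\delta_2)\|g_k\|^2}\,\frac{\|Bs_k\|^2}{s_k^TBs_k}\le\frac{\omega_k}{L}\,\frac{\|Bs_k\|^2}{s_k^TBs_k}. \tag{2.3}$$

Let $B_1=I$. Following Nocedal and Yuan, we introduce $\bar B_1=I$ and

$$\bar B_{k+1}=\bar B_k-\frac{\bar B_ks_ks_k^T\bar B_k}{s_k^T\bar B_ks_k}+\frac{s_k^T\bar B_ks_k}{y_k^Ts_k}\,\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.4}$$

By (1.4) and (1.5), $\bar B_k$ is a positive multiple of $B_k$. Formula (2.4) is the BFGS update with $y_k$ rescaled so that its product with $s_k$ equals $s_k^T\bar B_ks_k$. Hence $\det\bar B_k=1$ for all $k$.

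To avoid a dependence on $n$ we use the function of Byrd and Nocedal (1989),

$$\psi(B)=\operatorname{tr}B-\ln\det B-n=\sum_i(\lambda_i-1-\ln\lambda_i)\ge0,$$

where the $\lambda_i$ are the eigenvalues of $B$.

**Theorem 2.1.** *Let Assumptions 2.1 hold and let $B_1=I$. If the method (1.2)–(1.5) generates nonzero gradients $g_1,\dots,g_k$, then*

$$k\le\exp\big(2\exp(2\Omega_k)\big)\qquad\text{and}\qquad k\le\big(2\exp(2\Omega_k)\big)^{n+1}. \tag{2.5}$$

*In particular, for $k\ge8$,*

$$\min_{j\le k}\|g_j\|^2\le\frac{2L\Delta}{\delta\ln(\frac12\ln k)}. \tag{2.6}$$

**Proof.** Let $\chi_j=1+\psi(\bar B_j)$ and $\xi_j=\|\bar B_js_j\|^2/s_j^T\bar B_js_j$. Taking the trace in (2.4), and using (2.1) and (2.3), we obtain

$$\chi_{j+1}\le\chi_j-\xi_j+\omega_j\xi_j. \tag{2.7}$$

Every eigenvalue $\lambda$ of $\bar B_j$ satisfies $\lambda-\ln\lambda\le\chi_j$, and so lies in $[\exp(-\chi_j),2\chi_j]$. The number $\xi_j$ lies between the extreme eigenvalues. Thus $\chi_{j+1}\le(1+2\omega_j)\chi_j$. Since $\chi_1=1$, we have $\chi_j\le X:=\exp(2\Omega_k)$ for $j\le k$.

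Summing (2.7) and using $\chi_{k+1}\ge1$ now gives

$$\sum_{j=1}^k\xi_j\le\sum_{j=1}^k\omega_j\xi_j\le2X\Omega_k=X\ln X.$$

Because $\xi_j\ge\exp(-X)$ and $X\ln X\le\exp X$, the first part of (2.5) follows. Because $\det\bar B_j=1$, we also have $\xi_j\ge(2X)^{1-n}$, which gives the second part. Finally, (2.6) follows from (2.2) and (2.5). □

Suppose in addition that $G(x)\succeq(L/\kappa)I$ for all $x$. While $f_j-f_*\ge\Delta/2$ we have $\|g_j\|^2\ge L\Delta/\kappa$, so that $\Omega_j\le\kappa/\delta$. By (2.5), the gap is halved within $\exp(O(n\kappa))$ iterations.

## 3. The iteration with exact line searches

We will choose the iterates and gradients of the example first, and find the function afterwards. This order is customary in quasi-Newton counterexamples; see Dai (2002) and Mascarenhas (2004). The present section provides the tools for both tasks.

We drop the iteration index and write $\bar B^{-1}=ZZ^T$, with $Z$ square. For a column $z$ of $Z$, we call $a=-g^Tz$ its *coefficient* and $a^2$ its *energy*. If $a\ne0$, we call $z/a$ its *direction*. Note that $-\bar B^{-1}g=\sum_ia_iz_i$. We may multiply $Z$ on the right by an orthogonal matrix at any time, and in particular we may change the sign of a column.

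**Lemma 3.1.** *Suppose that exactly one column $z$ has a nonzero coefficient, and let $p$ be its direction. Then the search direction is a positive multiple of $p$. Assign arbitrary numbers $b_i$ to the other columns $z_i$, and define $g_+$ by $g_+^Tz=0$ and $g_+^Tz_i=-b_i$. Let $y=g_+-g$ and $s=\beta p$, where $\beta>0$. Then the update (2.4) is obtained by keeping $z$ and setting*

$$z_i^+=z_i+b_ip. \tag{3.1}$$

*The new coefficient of $z$ is zero, that of $z_i^+$ is $b_i$, and*

$$y^Tp=1,\qquad y^Tz_i^+=0. \tag{3.2}$$

**Proof.** We have $-\bar B^{-1}g=a^2p$, $y^Tp=1$ and $y^Tz_i=-b_i$. The inverse form of (2.4) is

$$\bar B_+^{-1}=(I-py^T)ZZ^T(I-yp^T)+\frac{pp^T}{p^T\bar Bp}.$$

The last term equals $zz^T$, since $z^T\bar Bz=1$. The matrix $I-py^T$ maps $z$ to zero and $z_i$ to $z_i+b_ip$. The remaining assertions follow by substitution. □

Factored BFGS updates are discussed by Powell (1987). The shear (3.1) is the change of variables in the method of Vavasis (2008), so our example also applies to that method with exact line searches. In what follows, any number $b_i$ that is not specified is zero.

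We also need to postpone a step while other steps are taken. Let one column, the *parent*, have direction $q$ and energy $\pi$. Let another column $z$ have coefficient $a\ne0$ and direction $v$. Put

$$\eta=\frac{\pi}{a^2},\qquad\tau=\sqrt{a^2+\pi},\qquad p=\frac{v+\eta q}{1+\eta}. \tag{3.3}$$

To *open* $z$ under the parent is to replace these two columns, by a plane rotation, with

$$\tau p\qquad\text{and}\qquad\frac{a\sqrt\pi}{\tau}(q-v).$$

The first of these is the open column. It has direction $p$ and energy $a^2+\pi$, and it may serve as a parent in turn. The second has coefficient zero. Opening is not an iteration of the method.

Suppose that at a later time the open column still has direction $p$, and is the only column with a nonzero coefficient. To *close* it is to take the step of Lemma 3.1, assigning the number $b=\tau\sqrt\pi/a$ to the second column above. By (3.1), that column becomes

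$$\frac{a\sqrt\pi}{\tau}(q-v)+\frac{\sqrt\pi}{a\tau}(a^2v+\pi q)=bq.$$

Thus the parent is restored with the same direction $q$. Its new energy $\pi_+=b^2$ satisfies

$$\frac1{\pi_+}=\frac1\pi-\frac1{a^2+\pi}\ge\frac1\pi-\frac1{a^2}. \tag{3.4}$$

We call $z$ a *child* of the parent. A child changes only the energy of its parent. Hence the direction of an open column is preserved whenever openings and closings are properly nested. A column that has energy $\gamma$ when it is closed is left equal to $\sqrt\gamma\,p$.

While a column is open, we let its name stand for the vector that it was just before opening. The rotations take place within the span of these vectors and the outermost parent. With this convention it remains true that $y$ is orthogonal to every column, taken after the step, except the one just closed.

The next lemma turns a sequence of such steps into a function.

**Lemma 3.2.** *Let $x_k,g_k$, $1\le k\le N+1$, satisfy $g_k^Ts_k=-\beta_k<0$ and $g_{k+1}^Ts_k=0$. For $i<j$ define*

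$$E_{ij}^+=\sum_{k=i}^{j-1}\left[\frac{\beta_k}2+(g_k-g_i)^Ts_k\right],\qquad E_{ij}^-=\sum_{k=i}^{j-1}\left[\frac{\beta_k}2+(g_j-g_{k+1})^Ts_k\right]. \tag{3.5}$$

*Suppose that these numbers are positive and that, for some $0<\mu_0\le L_0/2$,*

$$E_{ij}^\pm\ge\|g_i-g_j\|^2/L_0+\mu_0\|x_i-x_j\|^2. \tag{3.6}$$

*Then there is an $f\in C^\infty(\mathbb R^n)$ with $\nabla f(x_k)=g_k$, $f(x_k)-f(x_{k+1})=\beta_k/2$, and $\frac12\mu_0I\preceq G(x)\preceq2L_0I$ for all $x$.*

**Proof.** Choose numbers $f_k$ with $f_k-f_{k+1}=\beta_k/2$. Then

$$E_{ij}^+=f_j-f_i-g_i^T(x_j-x_i),\qquad E_{ij}^-=f_i-f_j-g_j^T(x_i-x_j).$$

Their sum $(g_i-g_j)^T(x_i-x_j)$ is positive, so the points are distinct. By Theorem 4 of Taylor, Hendrickx and Glineur (2017), the data are interpolated by a $\mu_0$-strongly convex function with $L_0$-Lipschitz gradient if and only if, for all $i<j$,

$$2\Big(1-\frac{\mu_0}{L_0}\Big)E_{ij}^\pm\ge\frac{\|g_i-g_j\|^2}{L_0}+\mu_0\|x_i-x_j\|^2-\frac{2\mu_0}{L_0}(g_i-g_j)^T(x_i-x_j).$$

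This condition follows from (3.6).

Convolve the interpolant with a mollifier. The result is $C^\infty$, and its Hessian lies between $\mu_0I$ and $L_0I$. Its errors in value and gradient at the points $x_k$ tend to zero with the radius of the mollifier. We remove these errors by adding affine functions multiplied by fixed cutoff functions, which have disjoint supports and equal one near the respective points. The Hessian of this correction tends to zero uniformly, so a small radius gives the result. □

## 4. Can the bound be improved?

We now show that (2.6) is sharp up to a constant factor, even for strongly convex functions and exact line searches.

**Theorem 4.1.** *There are absolute constants $K$ and $m_0$ with the following property. For every integer $m\ge m_0$ and all $L,\Delta>0$, there exist $n\le5m^3$, a function $f\in C^\infty(\mathbb R^n)$ with*

$$m^{-240}L\,I\preceq G(x)\preceq L\,I\quad\text{for all }x,$$

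*and a point $x_1$ with $f_1-f_*=\Delta$, such that the self-scaling BFGS method with $B_1=I$ and exact line searches gives*

$$\|g_k\|^2\ge\|g_1\|^2\ge\frac{L\Delta}{K\ln m},\qquad f_k-f_*>\frac\Delta2,\qquad1\le k\le2^m. \tag{4.1}$$

*Every step satisfies (1.3), for all admissible $\delta_1$ and $\delta_2$.*

Taking $m=\lceil\log_2k\rceil$ and recalling Theorem 2.1, we obtain the exact rate.

**Corollary 4.2.** *Fix $\delta_1$ and $\delta_2$, and let $B_1=I$. For large $k$, the supremum of $\min_{j\le k}\|g_j\|^2$ lies between two positive constant multiples of $L\Delta/\ln\ln k$. Here the supremum is over all dimensions, all problems that satisfy Assumptions 2.1 with $f_1-f_*=\Delta$, and all runs of (1.2)–(1.5).*

The proof of Theorem 4.1 occupies this section and the next. The run has three phases.

- Phase I uses $O(\ln m)$ steps to make one eigenvalue of $\bar B_k$ large. A gradient component of norm at least one then has very little energy, and the method postpones it.
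- Phase II uses $O(m^3)$ very short steps to make $m$ other eigenvalues exponentially small and widely separated.
- Phase III runs through the corresponding $m$ directions like a binary counter, in the spirit of Klee and Minty (1972).

From now on $m$ is large, and the constants in $O(\cdot)$ are absolute. We set

$$T=\lceil100\ln m\rceil,\qquad\sigma=m^22^{-T},\qquad A=4^m,\qquad R=\sum_{l=1}^m4ml=2m^2(m+1).$$

Since $(4/3)^T\ge m^{28}$, we have

$$m^{21}\sigma^23^T\to0,\qquad m^9\sigma\to0,\qquad m^3/\sigma\le3^T. \tag{4.2}$$

Split $\mathbb R^n$ into coordinate subspaces $U\oplus W\oplus V$. The coordinate vectors of $U$ are $e_0,\dots,e_T$, those of $W$ are $c_1,\dots,c_{R+1}$, and $V$ has dimension $R+m$. Thus $n\le5m^3$. We start from $x_1=0$, $g_1=-e_0$ and $Z=I$, and we refer to a column by the coordinate vector from which it starts. Every step is an application of Lemma 3.1, with $s_k=\beta_kp_k$.

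### Phase I

For $j=1,\dots,T$ we take two steps, both with $\beta=1$. Step $2j-1$ is along column $e_0$, and gives column $e_j$ the coefficient $2$. Step $2j$ is along column $e_j$, and gives column $e_0$ the coefficient $2^{-j}$.

One further step along column $e_0$, with all $b_i=0$, would make the gradient zero. We call these $2T+1$ steps the *short run*, and mark its gradients and directions with tildes. Induction with Lemma 3.1 gives $\tilde g_{2j-1}=-u_j$ and $\tilde g_{2j}=-2e_j$, where $u_1=\tilde p_1=e_0$ and

$$u_{j+1}=\tfrac12u_j-e_j,\qquad\tilde p_{2j}=\tilde p_{2j-1}+\tfrac12e_j,\qquad\tilde p_{2j+1}=3\tilde p_{2j-1}+\tfrac12e_j.$$

Both $u_j$ and $\tilde p_{2j-1}$ lie in the span of $e_0,\dots,e_{j-1}$. It follows that $1\le\|u_j\|\le2$ and $\|\tilde p_k\|\le2\cdot3^T$.

The products $u_j^T\tilde p_{2i-1}$ and $u_j^T\tilde p_{2i}$ both equal $3^{i-j}$ if $i\ge j$. They equal $2^{i-j}$ and $0$, respectively, if $i<j$. Also, $2e_j^T\tilde p_k$ is zero for $k<2j$, and is at least one otherwise. Together with $\tilde g_{2T+2}=0$, this gives

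$$-\tilde g_i^T\tilde p_k\ge1\quad(i\le k),\qquad-\tilde g_i^T\tilde p_k\le\tfrac12\quad(i>k). \tag{4.3}$$

In the actual run, step $2T$ also gives column $c_1$ the coefficient $\sigma/10$, so that $g_{2T+1}=-u_{T+1}-\sigma c_1/10$. We now call column $e_0$ the *root*. It has direction $p_*=\tilde p_{2T+1}$ and energy $4^{-T}$. Phases II and III are nested under the root, and we call their steps *inner*.

The root and columns $e_1,\dots,e_T$ span $U$, and the latter columns are not used again. By (3.2), $y_k\perp U$ at every inner step. The component of the gradient in $U$ therefore remains $-u_{T+1}$ throughout Phases II and III.

The root will have $R+1+m$ children, each with $a^2\ge\sigma^2/100$. By (3.4), the reciprocal of its energy decreases by $O(m^3/\sigma^2)=O(4^T/m)$ in total. Its energy therefore stays below $2\cdot4^{-T}\le\sigma^2/100$.

### Phase II

Among the columns that start in $V$, we denote $m$ by $w_1,\dots,w_m$, and we call the other $R$ *partners*. For $t=1,\dots,R+1$ we do the following.

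1. Open column $c_t$ under the root.
2. If $t>1$, perform under $c_t$ one *round* of three steps, described below.
3. Close $c_t$, with $\beta=m^{18}\sigma^2$. If $t\le R$, give $c_{t+1}$ the coefficient $\sigma/10$, and give an unused partner the coefficient $\sigma$. If $t=R+1$, give each $w_l$ the coefficient $b_l:=\sigma A^l$.

We call the steps in item 3 *carrier steps*. They imitate the conjugate gradient method on a tridiagonal quadratic, such as the one used by Ding et al. (2026).

An open column $c_t$ starts with energy at most $\sigma^2/50$. Its three children will have $a^2\ge\sigma^2$. By (3.4), its energy stays below $\sigma^2/47$, so that $\eta\le1/47$ in every step of a round.

By (3.1) and (3.3), the direction of carrier step $t$ is

$$q_t=\frac{10c_t/\sigma+q_{t-1}+\eta_tp_*}{1+\eta_t}\in U\oplus W,\qquad q_0=\tilde p_{2T},\quad0<\eta_t\le1. \tag{4.4}$$

Let $\hat x$ be the orthogonal projection of $x$ on $W\oplus V$. We estimate two seminorms at once, writing $|x|$ for either $\|x\|$ or $\|\hat x\|$. By (4.2) and (4.4), the numbers $|q_t|$, $|p_*|$ and $1/\sigma$ are bounded by a number $\rho$, where

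$$\rho=O(3^T)\ \text{ for }|x|=\|x\|,\qquad\rho=O(m^3/\sigma)\ \text{ for }|x|=\|\hat x\|. \tag{4.5}$$

Each round acts on one of the columns $w_l$, and $w_l$ receives $4ml$ rounds. We maintain the following property.

**(P)** *After $r$ rounds on $w=w_l$, there is a coordinate vector $\bar e\in V$ that is orthogonal to all columns except $w$, and*

$$0.9\cdot2^r\le h:=\bar e^Tw\le2^r,\qquad|w|\le8\cdot2^r\sigma\rho.$$

This is clear for $r=0$. Assume it for $r-1$, and consider the $r$th round on $w$, performed under $c_t$. Put $q=q_t$ and $v=w/(2^r\sigma)$, so that $|v|\le4\rho$. The current partner has coefficient $\sigma$ and equals $e+\sigma q_{t-1}$, where the coordinate vector $e$ is orthogonal to all other columns. Each of the three steps has $\beta=\sigma^2$, and we distinguish their quantities by primes.

(a) Open and close the partner, giving $w$ the coefficient $2^r\sigma$. The direction is

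$$p'=(e/\sigma+q_{t-1}+\eta'q)/(1+\eta').$$

The partner becomes $\sigma\sqrt{1+\eta'}\,p'$, and $w$ becomes $2^r\sigma(v+p')$.

(b) Open and close $w$, giving the partner the coefficient $-\sigma\sqrt{1+\eta'}\,(1+\eta'')$. The direction is

$$p''=(v+p'+\eta''q)/(1+\eta'').$$

The column $w$ becomes $2^r\sigma\sqrt{1+\eta''}\,p''$, and the partner becomes $-\sigma\sqrt{1+\eta'}\,(v+\eta''q)$.

(c) Open and close the partner, which is then never used again. The direction is

$$p'''=\theta v+(1-\theta)q,\qquad\theta=\frac1{(1+\eta'')(1+\eta''')}.$$

These formulas give

$$|p'|\le2\rho,\qquad|p''|\le6\rho,\qquad|p'''|\le4\rho. \tag{4.6}$$

At the end of the round, $e$ is orthogonal to all columns except $w$, and

$$e^Tw=\frac{2^r}{(1+\eta')\sqrt{1+\eta''}}.$$

Hence (P) holds for $r$, with $e$ in place of $\bar e$. Carrier steps with $t\le R$ and rounds on the other columns do not affect (P).

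The conditions (3.2) determine the three gradient differences. In terms of the old $\bar e$ and $h$ they are

$$y'=\sigma(1+\eta')e-\frac{2^r\sigma}{h}\bar e,\qquad y''=\sigma(1+\eta')(1+\eta'')e,\qquad y'''=-y'/\theta. \tag{4.7}$$

They lie in $V$ and have norm at most $3\sigma$. Since $y'^Tv=-1$, we find

$$\begin{bmatrix}y'&y''&y'''\end{bmatrix}^T\begin{bmatrix}p'&p''&p'''\end{bmatrix}=\begin{bmatrix}1&0&-\theta\\1+\eta''&1&0\\-1/\theta&0&1\end{bmatrix}. \tag{4.8}$$

Next let $y$ be the gradient difference of carrier step $t$. For $i\ne t$, the vector $q_i$ lies in the span of the columns other than $c_t$, taken after that step. Thus

$$y^Tq_i=0\qquad(i\ne t). \tag{4.9}$$

By (3.2), (4.4) and (4.9), the component of $y$ in $W$ is $y_W=\frac{\sigma}{10}[(1+\eta_t)c_t-c_{t+1}]$, where $c_{R+2}=0$.

To bound the component $y_V$ in $V$, consider the $R+m$ columns $z$ that started in $V$, taken after the step. For each of them there is a vector $z^*\in V$ that satisfies $z^Tz^*=1$ and is orthogonal to all other columns:

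- for a partner that has not yet had its round, $z^*$ is its coordinate vector;
- for a used partner $z=\tau p'''$, it is $y'''/\tau$;
- for $w_l$, it is $\bar e/h$.

In each case $\|\hat z\|\,\|z^*\|=O(m^3)$, by (P) and (4.5)–(4.7). This includes $t=R+1$, where $b_lq_t$ has been added to $w_l$, because $b_l\le2^{4ml}\sigma$. The vectors $z^*$ form a basis of $V$, and $y^Tz=0$ gives $y_V=-\sum_z(y_W^Tz)z^*$. We conclude that

$$\|y\|=O(m^6\sigma)\quad\text{at every carrier step.} \tag{4.10}$$

### Phase III

Let $\bar e_l$ and $h_l$ be given by (P) after the last round on $w_l$. Let $\Pi$ be the orthogonal projection on the span of $\bar e_1,\dots,\bar e_m$. The columns other than $w_1,\dots,w_m$ span the kernel of $\Pi$.

Put $v_l=w_l/b_l$ and $\sigma_l=b_l/h_l$. Since $2^{4ml}=A^{2l}$, at the start of Phase III we have

$$\sigma A^{-l}\le\sigma_l\le2\sigma A^{-l},\qquad\Pi v_l=\bar e_l/\sigma_l,\qquad|v_l|\le18\sigma\rho/\sigma_l. \tag{4.11}$$

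We define a recursive procedure $\mathrm{Count}(l)$. It is called when the only nonzero coefficients are that of a parent and the coefficients $b_l,\dots,b_m$ of $w_l,\dots,w_m$. On return, only the parent has a nonzero coefficient. $\mathrm{Count}(m+1)$ does nothing, and for $l\le m$ the procedure is as follows.

1. Open $w_l$ under the parent.
2. Call $\mathrm{Count}(l+1)$ under $w_l$.
3. Close $w_l$, with $\beta=\sigma_l^2$, giving each $w_i$, $i>l$, the coefficient $b_i$.
4. Call $\mathrm{Count}(l+1)$ under the original parent.

Phase III is $\mathrm{Count}(1)$, called under the root. It takes $2^m-1$ steps. We say that the step in item 3 has *level* $l$. Between any two steps of the same level there is a step of smaller level.

A call of $\mathrm{Count}(l)$ gives its parent one child of each level $l,\dots,m$. We claim that the energy of this parent is at most $2b_{l-1}^2$, where $b_0=\sigma$. This is true for the root. If it is true when $w_l$ is opened, then $\eta\le2A^{-2}$. By (3.4), the energy $\gamma$ of the open column then satisfies

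$$b_l^2/\gamma\ge(1+2A^{-2})^{-1}-2A^{-2}.$$

Therefore

$$\eta\le2A^{-2},\qquad1\le\gamma/b_l^2\le1+5A^{-2}, \tag{4.12}$$

and the claim follows by induction.

A step of level $l$ has direction $p=(v_l+\eta q)/(1+\eta)$, where $q$ is either $p_*$ or a direction of smaller level. It makes the changes

$$v_l\leftarrow(\sqrt\gamma/b_l)\,p,\qquad v_i\leftarrow v_i+p\quad(i>l). \tag{4.13}$$

Consider any seminorm in which $p_*$ has size at most $S/\sigma$ and the initial $v_l$ has size at most $S/\sigma_l$, for every $l$. Suppose that, so far, all vectors $v_i$ and all directions of level $i$ have had size at most $2S/\sigma_i$. By (4.11)–(4.13), the next step changes each $v_l$ by $O(A^{-1})S/\sigma_l$. A newly opened direction of level $l$ differs from $v_l$ by the same order.

There are fewer than $2^m$ steps, and $2^m/A=2^{-m}$. By induction, $v_l$ and all directions of level $l$ stay within $O(2^{-m})S/\sigma_l$ of the initial $v_l$. We apply this to the seminorm $\|\Pi x\|$ with $S=1$, and to $|x|$ with $S=18\sigma\rho$.

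At a step of level $l$, (3.2) shows that $y$ lies in the range of $\Pi$. In the basis $\bar e_1,\dots,\bar e_m$, form the matrix whose $l$th column is $\sigma_l\Pi p$ and whose other columns are the updated vectors $\sigma_i\Pi v_i$. This matrix is $I+O(\sqrt m\,2^{-m})$, and its transpose maps $y$ to $\sigma_l\bar e_l$. Every step of level $l$ therefore satisfies

$$y=\Pi y,\qquad\|y\|\le2\sigma_l,\qquad\|\Pi s\|\le2\sigma_l,\qquad|s|\le36\sigma\rho\,\sigma_l. \tag{4.14}$$

After Phase III only the root has a nonzero coefficient. We take a last step, numbered $N$, along $p_*$, with $\beta_N=3T$ and all new coefficients zero. Then $g_{N+1}=0$ and $N\ge2^m$. We call steps $1,\dots,2T$ and $N$ the *outer* steps. Their directions are those of the short run.

## 5. Construction of the objective function

It remains to show that these data come from a convex function whose Hessian is bounded independently of $m$. From (4.2), (4.5)–(4.7), (4.10) and (4.14) we obtain

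$$\sum_{\text{inner}}\|y_k\|=O(m^9\sigma)\to0,\qquad\sum_{\text{inner}}\|s_k\|=O(m^{21}\sigma^23^T)\to0, \tag{5.1}$$

$$\sum_{\text{inner, not carrier}}\|\hat s_k\|=O(m^6\sigma). \tag{5.2}$$

In particular,

$$1=\|g_1\|\le\|g_k\|\le3,\qquad1\le k\le N. \tag{5.3}$$

**Proof of Theorem 4.1.** Fix $i<j$, and let $E=\min\{E_{ij}^+,E_{ij}^-\}$. We show that $E>0$ and that

$$\|g_i-g_j\|^2=O(E),\qquad\|x_i-x_j\|^2=O(T^29^TE). \tag{5.4}$$

Carrier steps separate the rounds from one another and from Phase III. There are therefore four possibilities for the steps $i,\dots,j-1$.

*Case 1: they include an outer step.* An outer step $k$ contributes $\beta_k(-g_i^Tp_k-\frac12)$ to $E_{ij}^+$ and $\beta_k(\frac12+g_j^Tp_k)$ to $E_{ij}^-$. Since $p_k\in U$, these terms depend only on the components of $g_i$ and $g_j$ in $U$, which are gradients of the short run.

By (4.3), the first contribution is at least $\frac12$ and the second is nonnegative. For the last outer step in the range we have $g_j^Tp_k=0$, so its second contribution is also at least $\frac12$. By (5.3), an inner step contributes at least $-6\|s_k\|$ to either sum. Thus (5.1) gives $E\ge\frac14$. Moreover $\|g_i-g_j\|\le6$ and $\|x_i-x_j\|=O(T3^T)$, which proves (5.4).

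*Case 2: they are inner and include a carrier step.* The gradient differences of the rounds and of Phase III lie in $V$, while $q_t\in U\oplus W$. Together with (4.9), this shows that each carrier step contributes exactly $\frac12m^{18}\sigma^2$ to both sums in (3.5).

All the gradient differences involved are orthogonal to $U$. By (5.1) and (5.2), the other steps contribute at least $-O(m^{15}\sigma^2)$ in total. Hence $E\ge\frac14m^{18}\sigma^2$. Now (5.4) follows from (5.1) and $\sigma^{-2}\le4^T$.

*Case 3: they belong to one round.* The terms $(g_k-g_i)^Ts_k$ in (3.5) are sums of entries above the diagonal of (4.8), multiplied by $\sigma^2$. The terms $(g_j-g_{k+1})^Ts_k$ are formed in the same way from the entries below the diagonal. A negative entry occurs only if all three steps are present, and then

$$E_{ij}^+=(\tfrac32-\theta)\sigma^2,\qquad E_{ij}^-=\big(\tfrac32-(1+\eta'')\eta'''\big)\sigma^2.$$

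Thus $E\ge\frac12\sigma^2$ for every range within a round. Since $\|g_i-g_j\|\le9\sigma$ and $\|x_i-x_j\|\le1$, we obtain (5.4).

*Case 4: they belong to Phase III.* Let $l$ be the smallest level that occurs. It occurs exactly once. By (4.11), the numbers $\sigma_{l'}$ belonging to the remaining steps sum to at most $2^{1-m}\sigma_l$. By (4.14),

$$E\ge\tfrac12\sigma_l^2-\sum_{k\ne k'}\|y_{k'}\|\,\|\Pi s_k\|\ge\big(\tfrac12-O(2^{-m})\big)\sigma_l^2\ge\tfrac14\sigma_l^2,$$

where $k$ and $k'$ range over $i,\dots,j-1$. Also $\|g_i-g_j\|\le3\sigma_l$ and $\|x_i-x_j\|=O(3^T\sigma_l)$. This completes the proof of (5.4).

For large $m$, (5.4) implies (3.6) with an absolute constant $L_0$ and with $\mu_0=10^{-T}$. Let $f$ be the function given by Lemma 3.2. The ratio of its Hessian bounds is $4L_010^T\le m^{240}$.

Since $f$ is strictly convex and $g_{k+1}^Ts_k=0$, the point $x_{k+1}$ is the unique minimizer of $f$ on the $k$th search line. By Lemma 3.1 and induction, the self-scaling BFGS method with exact line searches generates precisely the points $x_k$. The relations $f_{k+1}-f_k=\frac12g_k^Ts_k$ and $g_{k+1}^Ts_k=0$ give (1.3).

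The minimizer of $f$ is $x_{N+1}$. The numbers $\beta_k$ of the outer steps sum to $5T$, and by (5.1) and (5.3) the sum for the inner steps tends to zero. Hence

$$f_1-f_*<3T,\qquad f_k-f_*\ge f_N-f_*=\tfrac32T\quad(k\le N).$$

Together with (5.3), this proves (4.1) for $L=2L_0$, $\Delta=f_1-f_*$ and $K=606L_0$.

Other values of $L$ and $\Delta$ are obtained by replacing $f(x)$ with $af(bx)$, where $a,b>0$. The update (2.4) is unchanged when $s_k$ and $y_k$ are rescaled, so the iterates are merely divided by $b$. □

## 6. A restricted scaling factor

The example depends on the method never correcting a small eigenvalue of $\bar B_k$ when it steps in the corresponding direction. In (1.4), the large factor $\phi_k$ rescales all the other directions instead. This suggests the choice

$$\phi_k=\min\left\{1,\frac{y_k^Ts_k}{s_k^TB_ks_k}\right\}. \tag{6.1}$$

Al-Baali (1998) proved global convergence for a class of methods with restricted factors of this kind. We now give an iteration bound, which needs no lower safeguard on $\phi_k$.

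**Theorem 6.1.** *Let Assumptions 2.1 hold, and let $B_1$ be any positive definite matrix. Then the method (1.2)–(1.4) with the factor (6.1) satisfies*

$$\min_{j\le k}\|g_j\|^2\le\frac{n^2L\Delta}{\delta\,[k-\psi(B_1/L)]}\qquad\text{for }k>\psi(B_1/L).$$

**Proof.** We may assume that $g_1,\dots,g_k$ are nonzero. Put

$$\xi_j=\frac{\|B_js_j\|^2}{L\,s_j^TB_js_j},\qquad\zeta_j=\frac{s_j^TB_js_j}{y_j^Ts_j}.$$

By (2.3), $\zeta_j\le\omega_j\xi_j$. The bracket in (1.4) is positive semidefinite and $\phi_j\le1$, so (2.1) gives

$$\operatorname{tr}(B_{j+1}/L)\le\operatorname{tr}(B_j/L)-\xi_j+1.$$

Since (1.4) is the BFGS update of $\phi_jB_j$, we have

$$\det B_{j+1}/\det B_j=\phi_j^{n-1}/\zeta_j=\zeta_j^{-\nu},$$

where $\nu=1$ if $\zeta_j\le1$, and $\nu=n$ otherwise. Using $\ln t\le t-1$ twice, we obtain

$$\begin{aligned}\psi(B_{j+1}/L)-\psi(B_j/L)&\le1-\xi_j+\nu\ln(\nu\omega_j)+\nu\ln(\xi_j/\nu)\\&\le1+\nu^2\omega_j-2\nu\\&\le n^2\omega_j-1.\end{aligned}$$

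Summing over $j$ and using $\psi\ge0$ gives $k\le\psi(B_1/L)+n^2\Omega_k$. The result follows from (2.2). □

## 7. Final remarks

The BFGS method and its self-scaling version satisfy the same global convergence theorem on convex functions, but their worst-case iteration counts, taken over all dimensions, differ by two exponentials. The functions of Theorem 4.1 are smooth and strongly convex, and the line searches are exact. Thus the loss cannot be removed by a better prediction of the stepsize. Theorem 6.1 gives a worst-case reason for the restriction $\phi_k\le1$ that is used in practice.

The example assumes exact arithmetic, and it says nothing about typical problems. Its function depends on the number of iterations $k$, and the dimension and the bound on the condition number grow like powers of $\ln k$. We have not determined the sharp dimension-free rate when the condition number is held fixed, nor whether the factor $n^2$ in Theorem 6.1 is necessary.
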